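\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\SRF}{\mathrm{SRF}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{\large Optimal Phase Retrieval of All Signals\\ from One Bit Coded Diffraction Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one bit coded diffraction pattern records, at each frequency, which of two randomly masked copies of a signal has the larger Fourier intensity. Mroueh proved that $O(\epsilon^{-2}\log^3n)$ pairs of Gaussian masks determine a fixed unit signal in $\CC^n$ up to squared error $\epsilon$. We show that $O(\epsilon^{-1/2}\log(n/\epsilon))$ pairs suffice for all unit signals at once, by a semidefinite program, and that no decoder can do this with a smaller order of Gaussian masks. The program tolerates unknown increasing distortions and adversarial bit flips. Under a diffraction limit, the number of masks grows linearly, rather than quadratically, with the super-resolution factor. For a fixed signal and general noise of quality $\lambda$, we also reduce the requirement of the original spectral estimator from $\lambda^{-2}\epsilon^{-2}\log^3n$ to $\lambda^{-2}\epsilon^{-1}\log n$ pairs.
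\end{abstract}

\section{Introduction}
\subsection{Phase Retrieval and the Diffraction Limit}
A detector in the far field sees the squared modulus of the Fourier transform of an object. The phase is lost, the detector may respond non linearly, and the optics transmit only a set $\Omega$ of the $n$ frequencies. The ratio $\SRF=n/|\Omega|$ is the super-resolution factor. Mroueh \cite{Mr} addressed all three difficulties by taking exposures in pairs, through two random masks, and keeping only the sign of their difference. A blur or an increasing distortion common to both exposures does not change that sign. We consider two questions about this scheme.
\begin{enumerate}
\item \textit{Optimal recovery: what is the smallest error with which $r$ pairs of masks determine every signal, and can it be reached in polynomial time?}
\item \textit{Robustness and super-resolution: what is the cost of wrong bits, of noise, and of missing frequencies?}
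\end{enumerate}

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_1$ are the Frobenius and nuclear norms. We put $\sign(0)=1$ and $\dist(x,x')=\min_\phi\|x-e^{i\phi}x'\|$. For unit vectors, $\dist(x,x')\le\|xx^*-x'x'^*\|_F$. The matrix $F$ is the unitary discrete Fourier matrix and $\omega_{kj}=\sqrt nF_{kj}$. The letters $c,C$ denote positive absolute constants, not always the same. We assume $n,r\ge2$.

\subsection{One Bit Phase Retrieval: Previous Work}
\textbf{Spectral Methods.} Mroueh and Rosasco \cite{MR} introduced comparisons of intensities for independent Gaussian measurements. Related estimators appear in \cite{CF,DB}. With $p$ bits, the error bounds of these methods decay at best like $p^{-1/2}$.

\noindent\textbf{Optimal Rates.} For one bit linear measurements, Jacques, Laska, Boufounos and Baraniuk \cite{JLBB} showed that the best decay is $1/p$, up to logarithms. Chen and Yuan \cite{CY} obtained the analogue for thresholded magnitudes of independent real Gaussian measurements. Their uniform error is $O(\frac np\log\frac pn)$ by Hamming distance minimization and $O(\frac np\log^2\frac pn)$ by gradient descent, and their lower bound has order $n/p$. For structured matrices, \cite{DJR,DM} treat one bit linear measurements by partial circulant matrices.

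\subsection{Coded Diffraction Patterns and PhaseLift}
The intensities produced by one mask are strongly dependent. For unquantized patterns and bounded masks, PhaseLift \cite{CSV} recovers a fixed signal from $O(\log^4n)$ masks \cite{CLS}. This was improved to $O(\log^2n)$ in \cite{GKK}, and to the optimal $O(\log n)$ by Huang and Li \cite{HL}, who leave uniform recovery as a question. Cai, Jin, Wu and Xia \cite{CJWX} prove stability for a fixed signal with $O(\log n)$ masks. For one bit patterns, the best guarantee we know of is still \cite[Theorem 1]{Mr}: a fixed signal is recovered to squared error $\epsilon$, with probability $1-O(n^{-2})$, once
\begin{equation}\label{eq:old}
r\ge C\lambda^{-2}\epsilon^{-2}\log^3n .
\end{equation}
Here $\lambda\le1$ measures the quality of the bits. It equals $1$ without noise and $1/\SRF$ under a diffraction limit.

\subsection{This Paper: A Penalized Spectral Program}
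We keep the measurements of \cite{Mr}. Fix a nonempty $\Omega\subseteq\{1,\dots,n\}$, and let $w_i^1,w_i^2\sim\CN(0,I_n)$, $i=1,\dots,r$, be independent. Define $B_{ik}\in\CC^{2\times n}$ and $M_{ik}\in\CC^{n\times n}$ by
\[
(B_{ik})_{bj}=\omega_{kj}\,w_i^b[j],\qquad M_{ik}=B_{ik}^*JB_{ik},\qquad J=\Diag(1,-1).
\]
The one bit coded diffraction patterns of $x$ are
\[
Q(x)_{ik}=\sign\big(|F\Diag(w_i^1)x|_k^2-|F\Diag(w_i^2)x|_k^2\big)=\sign(x^*M_{ik}x),\qquad i\le r,\ k\in\Omega .
\]
We write $\Av$ for the average over these pairs $(i,k)$, and usually drop the indices. Given data $y$, the estimator of \cite{Mr} maximizes $x^*\hat C_yx$ on the unit sphere, where $\hat C_y=\Av(yM)$. We lift this problem and add a penalty that does not depend on $y$:
\begin{equation}\label{eq:sdp}
\max_{X\succeq0,\ \Tr X=1}\ \Phi(X),\qquad \Phi(X)=\Tr(\hat C_yX)-(1-\mu)\Av|\Tr(MX)| .
\end{equation}
For $\mu=1$ this is the spectral estimator. For $\mu=0$ and binary $y$ it minimizes a lifted form of the one-sided $\ell_1$ loss of \cite{JLBB}; see \cite{MS} for a lifted one-sided quadratic loss. We use a small positive $\mu$.

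\section{Main Results}
All our uniform bounds are expressed through
\[
\rho=\SRF\,\frac{\log(nr)}{r}.
\]

\begin{theorem}[Uniform Recovery from One Bit Coded Diffraction Patterns]\label{th:main}
With probability at least $1-(nr)^{-2}$ the following holds. Let $\beta\in[0,1]$ satisfy $\kappa:=\rho+\beta\log(e/\beta)\le c$, and put $\mu=\kappa^{5/6}$. Let $x_0\in\CC^n$ be any unit vector, and let $y$ be any array with entries in $[-1,1]$ that differs from $Q(x_0)$ in at most a fraction $\beta$ of its entries. If $X$ is feasible for \eqref{eq:sdp} and $\Phi(X)$ is within $\kappa^2$ of the maximum, then every leading unit eigenvector $\hat x$ of $X$ satisfies
\[
\dist(\hat x,x_0)\le C\Big(\SRF\,\frac{\log(nr)}r+\beta\log\frac e\beta\Big).
\]
\end{theorem}

The term $\beta\log(e/\beta)$ is zero for $\beta=0$. Both the signal and the wrong bits may be chosen after seeing the masks.

\begin{corollary}[Uniform Recovery / Distortion and Super-Resolution]\label{cor:sr}
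Suppose that $y_{ik}=\sign(b^1_{ik}-b^2_{ik})$, where
\[
b^a_{ik}=\theta_{ik}\big(|\hat h_{ik}|^2\,|F\Diag(w_i^a)x_0|^2_k\big),\qquad a=1,2 .
\]
Here the $\theta_{ik}$ are unknown strictly increasing functions, and the unknown transfer functions $\hat h_i$ do not vanish on $\Omega$. Let $0<\epsilon<1$ and
\[
r\ge C\,\SRF\,\epsilon^{-1/2}\log(n/\epsilon).
\]
Then, with probability at least $1-(nr)^{-2}$, the estimator of Theorem \ref{th:main} with $\beta=0$ satisfies $\dist(\hat x,x_0)^2\le\epsilon$ for all unit $x_0$ and all such $\theta_{ik},\hat h_i$.
\end{corollary}

Signals with equal patterns cannot be told apart, so the next theorem applies to every decoder.

\begin{theorem}[Lower Bounds]\label{th:low}
For every $\Omega$ the following statements hold.
\begin{enumerate}
\item With probability at least $1-C(nr)^{-c}$, there are unit vectors $x,x'$ with $Q(x)=Q(x')$ and $\dist(x,x')\ge c\min\{1,\log(nr)/r\}$.
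\item Let $\epsilon\le c$. If a decoder has squared error at most $\epsilon$ with probability at least $1-n^{-2}$ for each fixed unit signal, then $r\ge c\,\epsilon^{-1/2}\log n$.
\item For arbitrary masks, Gaussian or not, there are unit vectors $x,x'$ with $Q(x)=Q(x')$ and $\dist(x,x')\ge c\min\{1,\SRF/r\}$.
\end{enumerate}
\end{theorem}

Thus, when all frequencies are observed and $r\ge C\log n$, the optimal uniform error has order exactly $\log(nr)/r$. Our last result keeps the estimator of \cite[Theorem 1]{Mr} and covers its noise models.

\begin{theorem}[Spectral Recovery / Noise]\label{th:noise}
Let $\Omega=\{1,\dots,n\}$ and fix a unit $x_0$. Let $y_{ik}=f_k(B_{ik}x_0,\nu_i)$, where the $f_k$ are measurable with values in $[-1,1]$, and the $\nu_i$ are i.i.d.\ and independent of the masks. Assume $\lambda:=\E\Av(y\,x_0^*Mx_0)>0$. If $0<\epsilon<1$ and
\[
r\ge C\lambda^{-2}\epsilon^{-1}\log n,
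\]
then with probability at least $1-n^{-2}$ every leading unit eigenvector $\hat x$ of $\hat C_y$ satisfies $\dist(\hat x,x_0)^2\le\epsilon$.
\end{theorem}

This $\lambda$ is the one in \eqref{eq:old}. Additive exponential noise and Poisson noise are special cases.

\subsection{Discussion and Perspectives}
\subsubsection{Discussion}
The table lists the order of the number of pairs of masks that suffices for squared error $\epsilon$.
\begin{center}
\begin{tabular}{l|l|l}
Model & \cite{Mr}, fixed signal & This paper\\ \hline
Noiseless or distorted & $\epsilon^{-2}\log^3n$ & $\epsilon^{-1/2}\log(n/\epsilon)$, all signals\\
Diffraction limit & $\SRF^2\epsilon^{-2}\log^3n$ & $\SRF\,\epsilon^{-1/2}\log(n/\epsilon)$, all signals\\
General noise & $\lambda^{-2}\epsilon^{-2}\log^3n$ & $\lambda^{-2}\epsilon^{-1}\log n$, fixed signal
\end{tabular}
\end{center}
For small $\epsilon$, the first line is optimal up to a constant and the second up to the logarithm.

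The covering arguments used for independent measurements do not apply here. For a coordinate vector, the $nr$ bits are copies of only $r$ independent bits. Deviations then have probability at least $e^{-Cr}$, which is far too large for a union bound over a net of the sphere. We instead reveal the masks one coordinate at a time, starting where the signal is largest, and pay in the union bound only for the coordinates revealed so far.

The ingredients are classical. The infimum convolution inequality comes from Maurey, Talagrand, and Bobkov and G\"otze \cite{Mau,Tal,BG}. Using it sequentially follows Marton's coupling \cite{Mar} and Lindeberg's replacement method. We split the variance of the signal by the reverse water-filling rule of rate distortion theory. The decomposition of $X$ into tangent and normal parts is standard for PhaseLift \cite{CSV}.

\subsubsection{Perspectives}
\textbf{Sharpness.} We do not claim that Theorem \ref{th:noise}, the factor $\log(e/\beta)$, or the logarithm for large $\SRF$ is optimal.

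\noindent\textbf{Other Transforms and Masks.} The proofs use only that $F$ is unitary and $|\omega_{kj}|=1$, so they cover two dimensional patterns. They do rely on the masks being Gaussian.

\subsection{Roadmap}
Section \ref{sec:q} states three propositions and deduces Theorem \ref{th:main}. Section \ref{sec:sr} treats super-resolution and Section \ref{sec:alg} computation. The remaining proofs are in Section \ref{sec:proofs}.

\section{Quantizing the Patterns of All Signals}\label{sec:q}
\subsection{Preliminary Notation}
Put $N=nr$. In this section and in the proofs of its propositions we assume $\rho\le c$ for a small enough $c$. In particular $r$ and $N$ are large, and $\rho\ge1/r$. For an array $U=(U_{ik})$ of numbers or matrices, let $\av U=(\Av\|U_{ik}\|_F^2)^{1/2}$. Let $\Gamma$ be a $2\times2$ matrix with independent $\CN(0,1)$ entries. For fixed $V\in\CC^{n\times2}$, each $B_{ik}V$ has the law of $\Gamma(V^*V)^{1/2}$.

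\begin{definition}[Gaussian Smoothing]
For $\psi:\CC^{2\times2}\to[0,\infty)$ and a $2\times2$ matrix $\Sigma\succeq0$, let
\[
\psi_\Sigma(U)=\big(\E\,\psi(U+\Gamma\Sigma^{1/2})^2\big)^{1/2}.
\]
\end{definition}
\noindent Adding independent Gaussians gives $(\psi_\Sigma)_{\Sigma'}=\psi_{\Sigma+\Sigma'}$.

\begin{definition}[Admissible Shrinkage]
Let $V\in\CC^{n\times2}$ have rows $V_j$, let $a\in[0,1]^n$, and put $d_j=(1-a_j^2)\|V_j\|^2$. The pair $(V,a)$ is admissible if
\[
\|V\|_F\le N,\qquad \sum_jd_j\le2,\qquad |\supp a|\,\max_jd_j\le2 .
\]
\end{definition}

\subsection{Theoretical Analysis: Comparison, Concentration and Separation}
Our main tool says that the part of a signal removed by an admissible shrinkage acts like fresh Gaussian noise, even if the signal depends on the masks.

\begin{proposition}[Comparison]\label{pr:comp}
Fix a $1$-Lipschitz $\psi:(\CC^{2\times2},\|\cdot\|_F)\to[0,\infty)$ with $\psi(0)\le N$. With probability at least $1-N^{-20}$, every admissible $(V,a)$ satisfies
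\[
\big|\av{\psi(BV)}-\av{\psi_\Sigma(BV')}\big|\le C\sqrt\rho,\qquad\text{where } V'=\Diag(a)V,\quad\Sigma=V^*V-V'^*V' .
\]
\end{proposition}

For $a=0$ this compares an empirical average with its expectation, uniformly over $\|V\|_F^2\le2$. That case gives the next proposition. Its first part is related to the row subset bound for bounded masks in \cite[Proposition 5]{CJWX}.

\begin{proposition}[Uniform Concentration]\label{pr:conc}
With probability at least $1-N^{-3}$:
\begin{enumerate}
\item For all $Z\succeq0$ and $s\ge0$, \ $\Av\big(\Tr(BZB^*)-s\Tr Z\big)_+\le C(e^{-s/4}+\rho)\Tr Z$.
\item For all unit $x$, \ $\|\hat C_{Q(x)}-xx^*\|\le C\rho^{1/6}$.
\end{enumerate}
\end{proposition}

The fast rate comes from the bits with small margin. We count them by using Proposition \ref{pr:comp} once for each dyadic scale between $\delta$ and $1$.

\begin{proposition}[Separation]\label{pr:sep}
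There is a constant $C_1\ge2$ such that, with probability at least $1-N^{-3}$, for all orthonormal $x,z$ and all $\delta\in[C_1\rho,1]$,
\[
\Av\mathbf 1\{0<x^*Mx<\delta,\ \operatorname{Re}x^*Mz<-1\}\ge c\delta .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{th:main}]
Work on the events of Propositions \ref{pr:conc} and \ref{pr:sep}. Put $X_0=x_0x_0^*$ and $y^0=Q(x_0)$. For unit $z$ we have $|z^*Mz|\le\|Bz\|^2$, so Proposition \ref{pr:conc}(1) gives
\[
|z^*(\hat C_y-\hat C_{y^0})z|\le2\beta s+C(e^{-s/4}+\rho).
\]
Taking $s=4\log(e/\beta)$ yields $\|\hat C_y-\hat C_{y^0}\|\le C\kappa$, which is trivial for $\beta=0$. By Proposition \ref{pr:conc}(2), the matrix $E=\hat C_y-\hat C_{y^0}+\mu(\hat C_{y^0}-X_0)$ satisfies $\|E\|\le C\kappa$.

Let $\mathcal L(X)=\Av(-y^0\Tr(MX))_+$, so that $\mathcal L(X_0)=0$. The identity $|s|=y^0s+2(-y^0s)_+$ gives
\[
\Phi(X)=\mu\Tr(X_0X)+\Tr(EX)-2(1-\mu)\mathcal L(X).
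\]
Decompose
\[
X=(1-t)X_0+\delta(zx_0^*+x_0z^*)+Z,
\]
where $z\perp x_0$ is a unit vector, $0\le\delta\le1$, and $Z=(I-X_0)X(I-X_0)\succeq0$ has trace $t\in[0,1]$. Then $\|X-X_0\|_1\le2(t+\delta)$. From $\Phi(X)\ge\Phi(X_0)-\kappa^2$ we get
\[
\mu t+2(1-\mu)\mathcal L(X)\le C\kappa(t+\delta)+\kappa^2 .
\]
For small $\kappa$, the term $C\kappa t$ is at most $\mu t/2$. Hence
\begin{equation}\label{eq:cone}
t\le C\kappa^{1/6}(\delta+\kappa),\qquad\mathcal L(X)\le C\kappa(\delta+\kappa).
\end{equation}

Suppose that $\delta\ge C_1\kappa$. On the indices counted in Proposition \ref{pr:sep} for $x_0,z,\delta$, we have $y^0=1$ and $\Tr(MX)\le\delta-2\delta+\Tr(BZB^*)$. Therefore
\[
\mathcal L(X)\ge\tfrac c2\delta^2-\Av\big(\Tr(BZB^*)-\delta/2\big)_+ .
\]
The last average vanishes if $t=0$. Otherwise it is at most $Ct(e^{-\delta/(8t)}+\rho)$ by Proposition \ref{pr:conc}(1). This is at most $C\kappa\delta$, because $\delta/t\ge c\kappa^{-1/6}$. Comparing with \eqref{eq:cone} gives $\delta\le C\kappa$.

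In all cases, then, $t+\delta\le C\kappa$. Since $\hat x\hat x^*$ is a rank one projection closest to $X$ in Frobenius norm,
\[
\dist(\hat x,x_0)\le\|\hat x\hat x^*-X_0\|_F\le2\|X-X_0\|_F\le C\kappa .\qedhere
\]
\end{proof}

\section{From Uniform Recovery to Super-Resolution}\label{sec:sr}
\begin{proof}[Proof of Corollary \ref{cor:sr}]
As observed in \cite{Mr}, a positive factor common to both intensities does not affect their comparison. Neither does a strictly increasing function. So $y=Q(x_0)$ on $\Omega$. The function $\log(nr)/r$ decreases in $r$, and $\SRF\le n$. Hence the assumption on $r$ gives $\rho\le c'\sqrt\epsilon$, where $c'$ tends to zero as the constant $C$ grows. Apply Theorem \ref{th:main} with $\beta=0$.
\end{proof}

For a lens with cut-off frequency $f_c$, take $\Omega=\{-f_c,\dots,f_c\}$ modulo $n$. The decoder needs to know $\Omega$ and nothing else about the lens.

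\section{Algorithms and Computations}\label{sec:alg}
Problem \eqref{eq:sdp} becomes a semidefinite program after adding one variable per absolute value. A first order method also suffices. The concave function $\Phi$ has the supergradient
\[
\Av\big[\big(y-(1-\mu)\sign\Tr(MX)\big)M\big].
\]
Its operator norm is at most $C$, by Proposition \ref{pr:conc}(1) with $s=0$. The feasible set has Frobenius diameter $\sqrt2$. So projected supergradient ascent reaches accuracy $\kappa^2\ge r^{-2}$ in $O(n\kappa^{-4})$ steps, each projection being one eigendecomposition. This is polynomial time, though much slower than the FFT based power method of \cite{Mr}.

\section{Proofs}\label{sec:proofs}
We use three published results.

\medskip\noindent\textbf{Infimum convolution} \cite{Tal,BG}. If $W\sim\CN(0,I_d)$ and $g:\CC^d\to\mathbb R$ is bounded and continuous, then
\begin{equation}\label{eq:bg}
\E\exp\Big(\inf_w\{g(w)+\|W-w\|^2\}\Big)\le\exp\big(\E g(W)\big).
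\end{equation}

\noindent\textbf{Matrix Bernstein} \cite{Tr}. If $X_i$ are independent centered Hermitian $n\times n$ matrices with $\|X_i\|\le R$ and $\|\sum_i\E X_i^2\|\le v$, then $\PP(\|\sum_iX_i\|\ge t)\le2n\exp(-t^2/(2v+2Rt/3))$.

\medskip\noindent\textbf{Sign patterns} \cite[Theorem 6.2.1]{Mat}. If $p\ge d\ge2$, then $p$ real polynomials of degree at most $2$ on $\mathbb R^d$ have at most $(100p/d)^d$ sign patterns in $\{-1,0,1\}^p$.

\medskip
For $u\in\CC^2$ write $\Delta(u)=|u_1|-|u_2|$. This function is $\sqrt2$-Lipschitz, and $Q(x)=\sign\Delta(Bx)$.

\begin{lemma}\label{le:ac}
If $\xi\sim\CN(0,s^2I_2)$, then $\PP(|\Delta(u+\xi)|\le\delta)\le4\delta/s$ for all $u\in\CC^2$ and $\delta>0$.
\end{lemma}
\begin{proof}
The density of $|u_1+\xi_1|$ at a point is the integral of the density of $\xi_1$ along a circle. A circle has length at most $2\pi R$ inside a disc of radius $R$. By the layer cake formula, the integral is at most
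\[
\frac1{\pi s^2}\int_0^\infty2\pi R\,\frac{2R}{s^2}e^{-R^2/s^2}\,dR=\frac{\sqrt\pi}s .
\]
Condition on $\xi_2$ and integrate over an interval of length $2\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:comp}]
Let $W_j=(w_i^b[j])_{i,b}\in(\CC^2)^r$ collect the $j$th entries of all masks.

\medskip\noindent\textbf{Reductions.} We have $\PP(\|W_j\|^2>6r)\le4^re^{-3r}\le e^{-r}$. So, outside an event of probability $ne^{-r}\le N^{-25}$, all $\|B_{ik}\|_F$ are at most $\sqrt{6N}$. When this bound holds, the following two changes alter each term in the proposition by at most $C/N^2\le C\sqrt\rho$.

First, replace $\psi$ by $\min(\psi,2N^2)$. Since $\psi(BV),\psi(BV')\le N^2$, the first term is unchanged. The second changes by at most the $L^2$ norm of $(\|\Gamma\Sigma^{1/2}\|_F-N^2)_+$, which is at most $C/N^2$ because $\Tr\Sigma\le2$.

Second, round the real and imaginary parts of $V$ toward zero, and the entries of $a$ upward, to multiples of $N^{-10}$. This preserves $\supp a$ and admissibility. It moves each of $V$, $V'$ and $V''=\Diag(\sqrt{1-a^2})V$ by at most $CN^{-4}$. This is enough, since $\Gamma\Sigma^{1/2}$ has the law of a standard Gaussian $2\times n$ matrix times $V''$.

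It therefore suffices to treat $0\le\psi\le2N^2$ and pairs $(V,a)$ on the grid. The rest of the proof does not condition on the bound for $B_{ik}$.

\medskip\noindent\textbf{Splitting the masks.} Fix such a pair. For $w=(w_i)_{i\le r}\in(\CC^2)^r$, define an array of $2\times2$ matrices by $T_j(w)_{ik}=\omega_{kj}w_iV_j$. Then $BV=\sum_jT_j(W_j)$. Enlarging $\Omega$ to all frequencies and using Parseval's identity,
\begin{equation}\label{eq:pars}
\Big\|\sum_jT_j(w^{(j)})\Big\|_{\rm av}^2\le\frac{\SRF}r\sum_j\|V_j\|^2\|w^{(j)}\|^2\qquad\text{for all }w^{(1)},\dots,w^{(n)}.
\end{equation}
Let $G$ be an independent copy of $W$, the same for all pairs $(V,a)$. Set
\[
W_j'=\sqrt{a_j}\,W_j+\sqrt{1-a_j}\,G_j,\qquad W_j''=\sqrt{1-a_j}\,W_j-\sqrt{a_j}\,G_j .
\]
These $2n$ vectors are independent standard Gaussians, and
\[
BV=U_0+\sum_j\sqrt{1-a_j}\,T_j(W_j''),\qquad U_0=\sum_{j\in\supp a}\sqrt{a_j}\,T_j(W_j').
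\]
List the nonzero numbers $(1-a_j)\|V_j\|^2$ as $b_1\ge\dots\ge b_q>0$, with indices $j_1,\dots,j_q$. Put $b_{q+1}=0$ and $\ell=|\supp a|$. Since $1-a_j\le1-a_j^2$, admissibility gives
\begin{equation}\label{eq:budget}
\ell b_1+\sum_sb_s\le4 .
\end{equation}
Define
\[
\Sigma_0=\sum_j(1-a_j)V_j^*V_j,\qquad\Sigma_s=\Sigma_{s-1}-(1-a_{j_s})V_{j_s}^*V_{j_s},\qquad f_s(U)=\av{\psi_{\Sigma_s}(U)}^2 .
\]
All $\Sigma_s$ are positive semidefinite, and $\Sigma_q=0$. Put $R=f_0(U_0)^{1/2}$ and $\alpha=\sqrt\rho/(R+2\sqrt\rho)\le1/2$.

\medskip\noindent\textbf{Replacing one coordinate at a time.} Fix a sign $\varsigma\in\{-1,1\}$. Given $U_{s-1}$, let
\[
g_s(w)=\frac{\varsigma\alpha r}{\SRF\,b_s}\Big[f_s\big(U_{s-1}+\sqrt{1-a_{j_s}}\,T_{j_s}(w)\big)-f_{s-1}(U_{s-1})\Big].
\]
This function is bounded and continuous. Its standard Gaussian mean is zero, because adding the Gaussian increment turns $\Sigma_s$ into $\Sigma_{s-1}$ at each index $(i,k)$. Let $\tilde w_s$ be the first point of a fixed dense sequence in $(\CC^2)^r$ for which
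\[
D_s:=g_s(\tilde w_s)+\|W''_{j_s}-\tilde w_s\|^2<1+\inf_w\{g_s(w)+\|W''_{j_s}-w\|^2\},
\]
and set $U_s=U_{s-1}+\sqrt{1-a_{j_s}}\,T_{j_s}(\tilde w_s)$. The function $g_s$ is determined by $W'$ and $W''_{j_1},\dots,W''_{j_{s-1}}$. Applying \eqref{eq:bg} conditionally on these, and iterating, we get
\begin{equation}\label{eq:mgf}
\E e^{S_s}\le e^s,\qquad S_s=D_1+\dots+D_s .
\end{equation}

\medskip\noindent\textbf{The union bound.} As a function of $(W,G)$, the variable $S_s$ depends on $(V,a,\varsigma)$ only through:
\begin{itemize}
\item the sign $\varsigma$ and the matrix $\Sigma_0$;
\item the triples $(j,a_j,V_j)$ for $j\in\supp a$;
\item the ordered list of the triples $(j,a_j,V_j)$ for $j=j_1,\dots,j_s$.
\end{itemize}
A triple takes at most $N^C$ values. So does $\Sigma_0$, whose entries have modulus at most $2$ and lie in $N^{-30}(\mathbb Z+i\mathbb Z)$. For given $\ell\ge0$ and $s\ge1$ there are thus at most $N^{C(\ell+s)}$ different variables $S_s$. Apply Markov's inequality to \eqref{eq:mgf} and sum over these variables and over $\ell,s$. We obtain an event $\mathcal A$, of probability at least $1-N^{-50}$, on which
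\[
S_s\le C(\ell+s)\log N\qquad\text{for all grid pairs, both signs, and all }s\le q.
\]
On $\mathcal A$, summation by parts and \eqref{eq:budget} give
\[
\sum_sb_sD_s=\sum_s(b_s-b_{s+1})S_s\le C\log N\Big(\ell b_1+\sum_sb_s\Big)\le4C\log N .
\]
On the left, the terms $b_sg_s(\tilde w_s)$ telescope. Put $P=\av{\psi(U_q)}$ and $\eta=\av{BV-U_q}$, both of which depend on $\varsigma$. Multiplying by $\SRF/r$ and using \eqref{eq:pars}, we find
\begin{equation}\label{eq:key}
\varsigma\alpha(P^2-R^2)+\eta^2\le C\rho .
\end{equation}

Let $A=\av{\psi(BV)}$. The Lipschitz property gives $|A-P|\le\eta$. For $\varsigma=1$, inequality \eqref{eq:key} yields
\[
A^2\le(1+\alpha)(P^2+\eta^2/\alpha)\le(1+\alpha)(R^2+C\rho/\alpha).
\]
For $\varsigma=-1$, it yields
\[
R^2-C\rho/\alpha\le P^2-\eta^2/\alpha\le A^2/(1-\alpha).
\]
Hence $|A^2-R^2|\le\alpha R^2+C\rho/\alpha\le C\sqrt\rho\,(R+\sqrt\rho)$. If $R\ge\sqrt\rho$, divide by $A+R$. Otherwise both $A$ and $R$ are at most $C\sqrt\rho$. In either case $|A-R|\le C\sqrt\rho$ on $\mathcal A$.

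\medskip\noindent\textbf{Averaging over $G$.} We have $U_0=BV'+\sum_j\sqrt{a_j(1-a_j)}\,T_j(G_j)$, and $a_j(1-a_j)+(1-a_j)=1-a_j^2$. Therefore $\E_GR^2=\av{\psi_\Sigma(BV')}^2$. By Markov's inequality, $\PP_G(\mathcal A^c)\le N^{-25}$ outside a set of $W$ of probability $N^{-25}$. Since $A,R\le2N^2$, for every other $W$ and every grid pair,
\[
\big|A-(\E_GR^2)^{1/2}\big|\le\big(\E_G|A-R|^2\big)^{1/2}\le C\sqrt\rho+2N^2N^{-25/2}\le C'\sqrt\rho .
\]
The total failure probability is at most $2N^{-25}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:conc}]
We apply Proposition \ref{pr:comp} with $a=0$ to $r+9$ functions.

(1) Take $\psi(U)=(\|U\|_F-K)_+$ for $K^2\in\{0,1,\dots,r\}$, and $V=(z,0)$ with $\|z\|=1$. For $g\sim\CN(0,I_2)$ we have $\E(\|g\|-K)_+^2\le e^{-K^2/2}\,\E\|g\|^2e^{\|g\|^2/2}$. So, uniformly in $z$,
\[
\Av(\|Bz\|-K)_+^2\le C(e^{-K^2/2}+\rho).
\]
Choose $K^2=\min(\lfloor s/2\rfloor,r)$. Then $(\|Bz\|^2-s)_+\le2(\|Bz\|-K)_+^2$ and $e^{-K^2/2}\le C(e^{-s/4}+\rho)$. This proves the claim for $Z=zz^*$. The spectral theorem and convexity give the general case.

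(2) Write $U=(u,v)$ by columns, and put $\tau=\rho^{1/3}\le1/2$. For $\varsigma=\pm1$ and $b=1,2$, let
\[
\varphi=\mathbf 1\{\sign\Delta(u)=\varsigma\}|v_b|,\quad
\psi^-=\min\Big\{|v_b|,\frac{(\varsigma\Delta(u))_+}\tau\Big\},\quad
\psi^+=\Big(|v_b|-\frac{(-\varsigma\Delta(u))_+}\tau\Big)_+ .
\]
The functions $\psi^\pm$ are $(2/\tau)$-Lipschitz, and
\[
\psi^-\le\varphi\le\psi^+,\qquad\psi^+-\psi^-\le|v_b|\,\mathbf 1\{|\Delta(u)|\le\tau|v_b|\}.
\]
Let $V=(x,z)$ have unit columns. Under the law of $BV$, we have $v=(x^*z)u+\sqrt{1-|x^*z|^2}\,g$ with $u,g$ independent standard Gaussians. Take $b=1$; the other case is symmetric. If $|\Delta(u)|\le\tau|v_1|$, then
\[
|v_1|\le|u_1|+|g_1|\le|u_2|+|v_1|/2+|g_1|,
\]
so $|v_1|\le H:=2(|u_2|+|g_1|)$. The variable $|u_1|$ is independent of $(u_2,g)$ and has density at most $1$. Hence $\E(\psi^+-\psi^-)^2\le2\tau\E H^3\le C\tau$. Proposition \ref{pr:comp}, applied to $\tau\psi^\pm/2$, now gives, uniformly in $x,z$,
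\[
\big|\av{\varphi(BV)}-(\E\varphi^2)^{1/2}\big|\le C(\sqrt\tau+\sqrt\rho/\tau)\le C'\rho^{1/6}.
\]
Since $\E\varphi^2\le1$, a bound of the same order holds for the squares. Finally, $z^*\hat C_{Q(x)}z$ is a signed sum of the four quantities $\av{\varphi(BV)}^2$. The same sum of expectations is
\[
\E\big[\sign\Delta(u)\,v^*Jv\big]=|x^*z|^2\,\E\big||u_1|^2-|u_2|^2\big|=|x^*z|^2 .
\]
Taking the supremum over $z$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sep}]
The event being counted grows with $\delta$. So it suffices to show, for $\delta=2^{-L}\in[1/r,1]$ with $L$ an integer, that the square root of its frequency is at least $c\sqrt\delta-C\sqrt\rho$.

\medskip\noindent\textbf{A test function.} Put $\|(u,v)\|_{(s)}=(\|u\|^2/s^2+\|v\|^2)^{1/2}$ and
\[
\mathcal K=\big\{(u,v):\ \|u-(2,2)\|\le\tfrac14,\ \ \tfrac\delta3\le u^*Ju\le\tfrac{2\delta}3,\ \ \|v-(-1,1)\|\le\tfrac14\big\}.
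\]
Let $\psi(U)=(\frac1{30}-\min_{U'\in\mathcal K}\|U-U'\|_{(\delta)})_+$. Where $\psi>0$, the vectors $u$ and $v$ are within $0.3$ of $(2,2)$ and $(-1,1)$, and $u^*Ju$ is within $7\delta/30$ of $[\delta/3,2\delta/3]$. Thus
\begin{equation}\label{eq:supp}
\psi(u,v)>0\quad\Longrightarrow\quad0<u^*Ju<\delta,\quad\operatorname{Re}u^*Jv<-1,\quad|\Delta(u)|\le\delta .
\end{equation}
If $|u_2-2|\le1/50$, then $\mathcal K$ allows every $u_1$ with $|\arg u_1|\le1/50$ and $\delta/3\le|u_1|^2-|u_2|^2\le2\delta/3$. These $u_1$ form a set of area $\delta/150$. So $\mathcal K$ has standard Gaussian measure at least $c\delta$, and
\begin{equation}\label{eq:mass}
\psi_I(0)\ge c\sqrt\delta .
\end{equation}

\medskip\noindent\textbf{Smoothing.} We claim that if $0\preceq\Sigma\preceq I$ and $\Sigma_{11}=s^2$ with $s\ge\delta$, then
\begin{equation}\label{eq:lip}
\psi_\Sigma\text{ is }C(\delta/s)^{1/4}\text{-Lipschitz for }\|\cdot\|_{(s)} .
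\end{equation}
The columns of $\Gamma\Sigma^{1/2}$ can be written as $\xi$ and $\gamma\xi+\zeta$, where $\xi\sim\CN(0,s^2I_2)$, $\zeta$ is independent of $\xi$, and $|\gamma|=|\Sigma_{12}|/s^2\le1/s$. Put $p=4\delta/s$. By \eqref{eq:supp}, Lemma \ref{le:ac} and the triangle inequality in $L^2$,
\[
|\psi_\Sigma(u,v)-\psi_\Sigma(u,v')|\le\sqrt p\,\|v-v'\| .
\]
Next fix $(u,v)$ and let $H(\xi)=\E_\zeta\,\psi(u+\xi,v+\gamma\xi+\zeta)^2$. Then $0\le H(\xi)\le\mathbf 1\{|\Delta(u+\xi)|\le\delta\}$, and
\[
\varphi(h):=\psi_\Sigma(u+h,v+\gamma h)^2=\E H(\xi+h).
\]
Differentiate the Gaussian density and apply the Cauchy--Schwarz inequality twice:
\[
\|\nabla\varphi(h)\|\le\frac2{s^2}\E\big[H(\xi+h)\|\xi\|\big]\le\frac2{s^2}\,\varphi(h)^{1/2}p^{1/4}\big(\E\|\xi\|^4\big)^{1/4}.
\]
So $\sqrt\varphi$ is $Cp^{1/4}/s$-Lipschitz. Splitting a displacement as $(h,h')=(h,\gamma h)+(0,h'-\gamma h)$ proves \eqref{eq:lip}.

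\medskip\noindent\textbf{Shrinking the signal scale by scale.} Put $\sigma_0=0$ and $\sigma_l=2^{l-1}\delta$ for $1\le l\le L+1$, and let $S_l=\Diag(\sigma_l,1)$. Starting from $V^0=(x,z)$, we construct $V^l=\Diag(a^l)V^{l-1}$ such that $(V^{l-1}S_l^{-1},a^l)$ is admissible and
\[
\Sigma^l:=I-(V^l)^*V^l\quad\text{satisfies}\quad\Sigma^l_{11}=\sigma_l^2 .
\]
Note that $\Sigma^0=0$, and that $0\preceq\Sigma^l\preceq I$ because rows are only shrunk.

Let $\tilde V=V^{l-1}S_l^{-1}$. Then $\|\tilde V\|_F\le\sqrt{r^2+1}\le N$. For $l\le L$ and a level $t>0$, define $a=a^l$ by
\[
1-a_j^2=\min\{1,t/\|\tilde V_j\|^2\},
\]
with $a_j=0$ on zero rows. As $t$ grows, $\sum_j(1-a_j^2)|\tilde V_{j1}|^2$ increases continuously from $0$ to $(1-\sigma_{l-1}^2)/\sigma_l^2$. Choose $t$ so that it equals $(\sigma_l^2-\sigma_{l-1}^2)/\sigma_l^2\le1$. This gives $\Sigma^l_{11}=\sigma_l^2$. The second column of $\tilde V$ has norm at most $1$, so $\sum_jd_j\le2$. Moreover $d_j\le t$, with equality on $\supp a$, so $|\supp a|\max_jd_j\le2$. The pair is therefore admissible. For $l=L+1$ we have $\sigma_l=1$, and $a^l=0$ is admissible. Thus $V^{L+1}=0$ and $\Sigma^{L+1}=I$.

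\medskip\noindent\textbf{Summing the errors.} Consider the functions $U\mapsto\psi_\Sigma(US_l)$, where $\Sigma=0$ if $l=1$, and $0\preceq\Sigma\preceq I$ with $\Sigma_{11}=\sigma_{l-1}^2$ if $l\ge2$. They are bounded by $1$, and they are $C2^{-l/4}$-Lipschitz for $\|\cdot\|_F$. For $l=1$ this holds by the definition of $\psi$. For $l\ge2$ it follows from \eqref{eq:lip} and $\sigma_l=2\sigma_{l-1}$. Also,
\[
\sup|\psi_\Sigma-\psi_{\Sigma'}|\le\sqrt2\,\delta^{-1}\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F .
\]
The square roots lie in a bounded subset of $\mathbb R^4$. Hence, for each $(\delta,l)$, there are $Cr^8$ or fewer fixed members of the family that approximate all its members uniformly within $1/r$. Over all $(\delta,l)$ this makes at most $N^{10}$ functions.

Apply Proposition \ref{pr:comp} to each of them, divided by $C2^{-l/4}$. With probability at least $1-N^{-10}$, all the conclusions hold. Use them for the pair $(V^{l-1}S_l^{-1},a^l)$ and the function that approximates $\psi_{\Sigma^{l-1}}(\,\cdot\,S_l)$. The covariance removed by this pair is $S_l^{-1}(\Sigma^l-\Sigma^{l-1})S_l^{-1}$, and smoothing does not increase uniform distances. So, for all $x,z,\delta,l$,
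\[
\big|\av{\psi_{\Sigma^{l-1}}(BV^{l-1})}-\av{\psi_{\Sigma^l}(BV^l)}\big|\le C2^{-l/4}\sqrt\rho+2/r .
\]
Sum over $l\le L+1\le1+\log_2r$ and use \eqref{eq:mass}. We get $\av{\psi(Bx,Bz)}\ge c\sqrt\delta-C\sqrt\rho$. Since $\psi\le1$, implication \eqref{eq:supp} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
For orthonormal $x,z$ and $0<\delta\le1$, let $x'=(x+\delta z)/\sqrt{1+\delta^2}$. Then $\dist(x,x')\ge\delta/2$. The bits of $x$ and $x'$ at $(i,k)$ agree unless
\begin{equation}\label{eq:cut}
|\Delta(B_{ik}x)|\le\sqrt2\,\delta\|B_{ik}z\| .
\end{equation}
Since $B_{ik}x$ and $B_{ik}z$ are independent, Lemma \ref{le:ac} bounds the probability of \eqref{eq:cut} by $C_0\delta$. If $x,z$ are coordinate vectors, the event \eqref{eq:cut} does not depend on $k$. In that case, for $C_0\delta\le1/2$,
\begin{equation}\label{eq:coll}
\PP(Q(x)=Q(x'))\ge(1-C_0\delta)^r\ge e^{-2C_0r\delta}.
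\end{equation}
(Coordinate vectors also underlie the lower bound for erasure masks in \cite{GKK}.)

\medskip(1) Let $\delta=c_1\min\{1,\log(nr)/r\}$, with $c_1$ small.

Suppose first that $r\le n^8$. Then the bound in \eqref{eq:coll} is at least $n^{-1/2}$. The pairs $(x,z)=(e_{2j-1},e_{2j})$ involve disjoint mask entries. The probability that none of them gives $Q(x)=Q(x')$ is at most $\exp(-\lfloor n/2\rfloor n^{-1/2})\le C(nr)^{-c}$.

Now suppose that $r>n^8$. We may assume $r$ large, by increasing $C$ in the statement. Let $\mathcal X$ be the set of nonnegative unit vectors whose first $n-1$ coordinates lie in $r^{-1/4}\mathbb Z\cap[0,n^{-1/2}]$. Its points are $r^{-1/4}$-separated, and $|\mathcal X|\ge r^{(n-1)/8}\ge r^{n/16}$. For each $x\in\mathcal X$ fix a unit $z\perp x$, and let $E_x$ be the event $Q(x)=Q(x')$. One pair of masks distinguishes $x$ from $x'$ with probability $p_x\le C_0n\delta\le1/4$. So, for small $c_1$,
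\[
\PP(E_x)=(1-p_x)^r\ge e^{-2C_0nr\delta}\ge r^{-n/32}.
\]
Hence $Y=\sum_x\mathbf 1_{E_x}$ satisfies $\E Y\ge r^{1/16}$.

Let $x\ne\tilde x$ be in $\mathcal X$. The correlation between corresponding entries of $B_{ik}x$ and $B_{il}\tilde x$ has modulus at most $\sum_jx_j\tilde x_j\le1-r^{-1/2}/2$. Given $B_{ik}x$, the vector $B_{il}\tilde x$ is therefore Gaussian with covariance $s^2I_2$, where $s^2\ge r^{-1/2}/2$. Let $p_{x\tilde x}$ be the probability that one pair of masks distinguishes both $x$ from $x'$ and $\tilde x$ from $\tilde x'$. Truncate the norms in \eqref{eq:cut} at $\log r$, apply Lemma \ref{le:ac} twice, and sum over $k,l$. With $g\sim\CN(0,I_2)$, this gives
\[
p_{x\tilde x}\le Cn^2(\delta\log r)^2r^{1/4}+2n\,\PP(\|g\|>\log r)\le Cr^{-5/4}.
\]
Since $(1-p_x)(1-p_{\tilde x})\ge1/2$,
\[
\PP(E_x\cap E_{\tilde x})=(1-p_x-p_{\tilde x}+p_{x\tilde x})^r\le\PP(E_x)\PP(E_{\tilde x})(1+2p_{x\tilde x})^r .
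\]
Chebyshev's inequality now gives $\PP(Y=0)\le1/\E Y+Cr^{-1/4}\le C(nr)^{-c}$.

\medskip(2) Take $x=e_1$, $z=e_2$ and $\delta=5\sqrt\epsilon$. When $Q(x)=Q(x')$, the decoder fails for one of the two signals. By \eqref{eq:coll}, $e^{-10C_0r\sqrt\epsilon}\le2n^{-2}\le n^{-1}$, which is the claim.

\medskip(3) We count cells, as in \cite{JLBB,CY}. Put $d=2(n-1)$ and $p=\max(r|\Omega|,d)$. For $s$ in the unit ball of $\CC^{n-1}=\mathbb R^d$, let $x(s)=(1,s)/\sqrt{1+\|s\|^2}$. The bits of $x(s)$ are signs of quadratic polynomials in $s$, so $Q(x(s))$ takes at most $(100p/d)^d$ values. By comparing volumes, the ball contains at least $(200p/d)^d$ points at mutual distance at least $d/(200p)$. Two of them have the same bits. The map $x\mapsto(x_2,\dots,x_n)/x_1$ is phase invariant, and Lipschitz on the unit vectors with $|x_1|\ge2^{-1/2}$. So $\dist(x(s),x(s'))\ge c\|s-s'\|$. Finally, $d/p\ge\min\{1,\SRF/r\}$.
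\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noise}]
For unit $z$, write $Bz=(x_0^*z)Bx_0+\sqrt{1-|x_0^*z|^2}\,g$, with $g$ standard and independent of $(Bx_0,\nu)$. This gives $\E\hat C_y=\lambda x_0x_0^*$, as in \cite{Mr}. Since $\lambda\le\E|x_0^*Mx_0|=1$, we have $\rho_0:=\log(n)/r\le1$. We shall prove that
\begin{equation}\label{eq:op}
\|\hat C_y-\lambda x_0x_0^*\|\le C\sqrt{\rho_0}.
\end{equation}
The matrix $\hat C_y$ is the difference of two averages $\frac1r\sum_iD_i^*U_iD_i$, one with $D_i=\Diag(w_i^1)$ and one with $D_i=\Diag(w_i^2)$. Here $U_i=F^*\Diag(y_i)F$ has norm at most $1$. We treat either average.

\medskip\noindent\textbf{Bounding the variance.} Drop the index $i$ and write $D=\Diag(w)$. Fix a unit $z$, and put $a_k=\sum_j\omega_{kj}w_jz_j$ and $\Lambda_{kl}=\Diag((\bar\omega_{kj}\omega_{lj})_j)$. Then
\[
\|D^*UDz\|^2=\frac1{n^2}\sum_{k,l}y_ky_l\,a_k\bar a_l\;w^*\Lambda_{kl}w .
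\]
The factor $y_ky_la_k\bar a_l$ depends on $w$ only through four linear forms. It is thus a function of $Pw$, the other mask and $\nu$, where $P$ is an orthogonal projection of rank at most $4$. Its modulus is at most $\|Pw\|^2$. Conditionally on these variables, $w^*\Lambda_{kl}w$ has mean
\[
\Tr\Lambda_{kl}+(Pw)^*\Lambda_{kl}Pw-\Tr(P\Lambda_{kl}).
\]
As $\Lambda_{kl}$ is unitary with trace $n\mathbf 1_{k=l}$, and $\E|a_k|^2=1$, we obtain
\begin{equation}\label{eq:var}
\E\|D^*UDz\|^2\le1+\max_{k,l}\E\big[\|Pw\|^2(\|Pw\|^2+4)\big]\le37 .
\end{equation}

\medskip\noindent\textbf{Truncation.} Let $K=\rho_0^{-1/2}$. Write $D=D'+D''$, where $D'$ keeps the entries with $|w_j|^2\le K$. For a standard exponential variable $\xi$, we have $\E\exp(\xi\mathbf 1_{\xi>K}/2)\le1+2e^{-K/2}$. So, outside an event of probability $n^{-7}$,
\[
\Big\|\frac1r\sum_i(D_i'')^*D_i''\Big\|\le4e^{-K/2}+16\rho_0\le C\rho_0 .
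\]
The same computation with $K=0$ gives $\|\frac1r\sum_iD_i^*D_i\|\le20$, with the same failure probability. Put $A'=(D')^*UD'$. Then $D^*UD-A'=(D'')^*UD+(D')^*UD''$. By the Cauchy--Schwarz inequality, both the empirical mean and the expectation of this difference have norm at most $C\sqrt{\rho_0}$. For the expectation we use $\E\xi\mathbf 1_{\xi>K}=(K+1)e^{-K}\le C\rho_0$.

Moreover $\|A'\|\le K$, and \eqref{eq:var} gives
\[
\E\|A'z\|^2\le2\E\|D^*UDz\|^2+2K\,\E\|D''z\|^2\le C .
\]
By the matrix Bernstein inequality, $\|\frac1r\sum_i(A_i'-\E A_i')\|\le C(\sqrt{\rho_0}+K\rho_0)=2C\sqrt{\rho_0}$ outside an event of probability $2n^{-7}$. Adding the two averages proves \eqref{eq:op}, with failure probability at most $8n^{-7}\le n^{-2}$.

\medskip\noindent\textbf{Conclusion.} The matrix $H=\hat x\hat x^*-x_0x_0^*$ has rank at most $2$, and $\Tr(\hat C_yH)\ge0$. Therefore
\[
\frac\lambda2\|H\|_F^2\le\Tr\big((\hat C_y-\lambda x_0x_0^*)H\big)\le\sqrt2\,\|\hat C_y-\lambda x_0x_0^*\|\,\|H\|_F .
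\]
Hence $\dist(\hat x,x_0)^2\le\|H\|_F^2\le C\log(n)/(\lambda^2r)\le\epsilon$.
\end{proof}

\end{document}
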